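# EFFICIENT BIAS-ROBUST ESTIMATION OF MULTIVARIATE LOCATION IN $k$ STEPS: A TWO-THIRDS LAW

Claude

*Autonomous unpublished manuscript*

An M-estimate of univariate location pays for Gaussian efficiency with contamination bias, but one further pass through the data makes the price arbitrarily small. We determine what further passes can achieve in dimension $p$. The model is $N(\mu,I)$ with a fixed, known fraction $\varepsilon<1/2$ of arbitrary contamination. A $k$-step estimate starts from an M-estimate and then, $k$ times, computes polynomially many averages of bounded functions, chosen from the earlier results by any deterministic rule. For each fixed $k$ and each efficiency below one, the smallest attainable maximum asymptotic bias is $p^{\alpha_k}$ up to logarithmic factors, where $\alpha_1=\frac12$ and $\alpha_k=\frac14(\frac23)^{k-2}$ for $k\ge2$. The lower bound holds without the efficiency constraint. We also find the threshold for a bias that is bounded in $p$: for every $\delta>0$, $(1+\delta)\log\log p/\log(3/2)$ steps suffice and $(1-\delta)\log\log p/\log(3/2)$ steps do not.

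*Key words and phrases.* Bias-robustness, minimax, efficiency, $k$-step estimates, statistical queries.

## 1. Introduction.

Let $\gamma_\mu$ be the $N(\mu,I)$ distribution on $\mathbb R^p$. Fix $0<\varepsilon<1/2$, and suppose that the data come from a member of

$$\mathscr F_\mu=\{(1-\varepsilon)\gamma_\mu+\varepsilon H:\ H\text{ a distribution on }\mathbb R^p\}.\tag{1.1}$$

An estimate with asymptotic value $T(F)$ has maximum bias

$$B_T(\varepsilon)=\sup_\mu\ \sup_{F\in\mathscr F_\mu}|T(F)-\mu|,\tag{1.2}$$

where $|\cdot|$ is the Euclidean norm. The argument of Huber (1964) shows that $B_T(\varepsilon)\ge B_{\rm MED}=\Phi^{-1}[1/(2(1-\varepsilon))]$ for every $T$. When $p=1$, the median attains this bound.

For $p=1$ and known scale, Martin and Zamar (1993) minimized (1.2) over monotone M-estimates with a prescribed Gaussian efficiency. They closed with two remarks. One is that more complicated models remained to be studied. The other, credited to a referee, is that the conflict between bias and efficiency depends on the class of estimates. Compute the median, then compute the mean, and report the mean if the two are close. The result is fully efficient, and its bias is nearly that of the median.

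The referee's device needs a first estimate with small bias. In one dimension an M-estimate supplies it. In dimension $p$ the coordinatewise median has bias $\sqrt p\,B_{\rm MED}$, and every locally linear estimate has sensitivity of order at least $\sqrt p$ [He and Simpson (1993)]. Tukey's median has a bias that does not grow with $p$ [see Chen, Gao and Ren (2018)], but it examines all half-spaces at once. We therefore ask how many steps beyond an M-estimate one has to go.

Let $\mathscr T(k,m)$ be the class of estimates that start from an M-estimate and then take $k$ steps, each of which computes $m$ averages. Section 2 gives the definition. Our problem is to find

$$B^*_{k,m}=\inf\{B_T(\varepsilon):\ T\in\mathscr T(k,m),\ \mathrm{EFF}(T)\ge e\},\tag{1.3}$$

where $e\in(0,1)$ is a prescribed Gaussian efficiency. Put

$$\alpha_1=\tfrac12,\qquad \alpha_k=\tfrac14\left(\tfrac23\right)^{k-2}\quad(k\ge2).$$

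Theorems 1 and 2 show that there is $C=C(k,\varepsilon)$ such that, for $p\ge2$ and $m\ge p^C$,

$$\frac{p^{\alpha_k}}{C(\log m)^{40k}}\le B^*_{k,m}\le Cp^{\alpha_k}.\tag{1.4}$$

Thus the optimal exponents are $\frac12,\frac14,\frac16,\frac19,\frac2{27},\dots$, whatever the efficiency. Theorem 3 shows that bounded bias becomes possible at $\log\log p/\log(3/2)$ steps.

One-step and $k$-step versions of M-estimates are classical; see Bickel (1975) for their efficiency and Rousseeuw and Croux (1994) for their univariate bias. In high dimension, Diakonikolas et al. (2016) reject outliers repeatedly by spectral methods, and Lai, Rao and Vempala (2016) halve the dimension about $\log p$ times. Dong, Hopkins and Li (2019) and Diakonikolas, Kane, Pensia and Pittas (2022) obtain dimension-free error with polylogarithmically many iterations or passes. Our estimates build on these ideas. They also use rejection by polynomials of higher degree [Diakonikolas, Kane and Stewart (2018)] and directional medians on a small subspace [Diakonikolas et al. (2018)].

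A step is a round of statistical queries in the sense of Kearns (1998), except that our averages are exact. Diakonikolas, Kane and Stewart (2017) obtained lower bounds for such queries by matching moments in a hidden direction. Dagan and Feldman (2020) used moment matching against a single round, for classification, and our Lemma 6 is a Gaussian relative of their construction. We know of no published determination of the bias attainable in several rounds. The main task is to nest such constructions without losing any power of the dimension.

## 2. Maximum asymptotic bias of $k$-step estimates.

### 2.1. *The class of estimates.*

We write $F(f)=\int f\,dF$. A functional $T$ belongs to $\mathscr T(k,m)$ if it is formed as follows.

(A1) An initial estimate $T_0(F)$ is computed. There is a bounded odd Borel function $\psi_0:\mathbb R^p\to\mathbb R^p$ such that $T_0(F)=t$ whenever $F\in\bigcup_\mu\mathscr F_\mu$ and $\int\psi_0(x-t)\,dF(x)=0$.

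(A2) For $j=1,\dots,k$, step $j$ computes $a_j=F(\psi_j)$. Here $\psi_j:\mathbb R^p\to\mathbb R^m$ is bounded and Borel, and it is determined in any way by $T_0(F),a_1,\dots,a_{j-1}$.

(A3) $T(F)$ is any function of $T_0(F),a_1,\dots,a_k$.

The coordinatewise median, the spatial median and Huber's estimates satisfy (A1). A step may compute a Newton correction, the moments of the points in a bounded acceptance region, or quantiles of many statistics rounded to a grid. Neither continuity nor equivariance is required.

Let $F_n$ be the empirical distribution of a sample from $\gamma_\mu$. We say that $\mathrm{EFF}(T)\ge e$ if, for every $\mu$, $\sqrt n\,(T(F_n)-\mu)$ tends in law to $N(0,vI)$ with $v\le1/e$.

### 2.2. *Gaussian facts.*

Write $\gamma=\gamma_0$ in any dimension. For matrices and tensors, $|\cdot|$ is the Euclidean norm of the entries, and $\|\cdot\|$ is the operator norm. The projection on a subspace $W$ is $\Pi_W$. The Hermite tensors $H_l(x)$ are defined by

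$$\exp(\langle a,x\rangle-|a|^2/2)=\sum_l\langle a^{\otimes l},H_l(x)\rangle/l!.$$

We use the following standard facts; see Janson (1997) and Davidson and Szarek (2001).

(G1) Each $f\in L^2(\gamma)$ is an orthogonal sum $\sum_l\langle f_l,H_l\rangle$ with $f_l$ symmetric, and $\gamma(f^2)=\sum l!\,|f_l|^2$. Also $\gamma_y(H_l)=y^{\otimes l}$. If $X$ and $U$ are jointly normal, each is standard, and $E(X\mid U)=WU$, then $E(H_l(X)\mid U)=W^{\otimes l}H_l(U)$.

(G2) Up to signs and permutations of indices, $H_l(x)$ is a sum of tensors $I^{\otimes i}\otimes x^{\otimes(l-2i)}$, and $H_a\otimes H_b$ is a sum of tensors $I^{\otimes i}\otimes H_{a+b-2i}$. The numbers of terms depend only on the degrees.

(G3) A polynomial $q$ of degree at most $l$ satisfies $\gamma(|\nabla^iq|^2)\le l^i\gamma(q^2)$. For $r\ge2$ it also satisfies $\|q\|_{L^r(\gamma)}\le r^{l/2}\|q\|_{L^2(\gamma)}$.

(G4) If $f$ is 1-Lipschitz, then $\gamma(e^{\lambda(f-\gamma(f))})\le e^{\lambda^2/2}$. For $n\le N$, the singular values of an $N\times n$ standard normal matrix lie within $\sqrt n+t$ of $\sqrt N$, except with probability $2e^{-t^2/2}$.

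### 2.3. *Relation with the efficiency constraint.*

Our upper bounds use only two properties of (1.1). Put $b=B_{\rm MED}+1$. Call $F$ *regular at $\mu$*, of order $d$, if the following hold.

(B1) $F\{\langle u,x-\mu\rangle>b\}<1/2$ for every unit vector $u$.

(B2) $F\ge P/2$ for a distribution $P$ such that $\int q(x-\mu)^2dP\le2\gamma(q^2)$ for all polynomials $q$ of degree at most $d$.

Every $F\in\mathscr F_\mu$ is regular of every order. For each $d$, almost surely $F_n$ is regular for all large $n$. This follows from the law of large numbers and the Glivenko–Cantelli theorem for half-spaces.

Our estimates start from the coordinatewise median $T_0$, for which (B1) gives $|T_0-\mu|\le b\sqrt p$. We take $T_0$ as the origin of all later computations, so the estimates are translation equivariant.

**LEMMA 1.** *Let $F$ be regular at $\mu$, and let $u$ be a unit vector.*

(a) *One step with $O(b\sqrt p)$ averages determines $\langle u,\mu\rangle$ to within $b+1$.*

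(b) *If $P(A)\ge3/4$ and $\int_A\langle u,x-t\rangle^2dF\le\theta$, then $|\langle u,\mu-t\rangle|\le3+2\sqrt\theta$.*

PROOF. For (a), take the least integer $i$ with $F\{\langle u,x-T_0\rangle\le i\}\ge1/2$. By (B1) it is within $b+1$ of $\langle u,\mu-T_0\rangle$, so only $O(b\sqrt p)$ integers need to be tried. For (b), Chebyshev's inequality shows that $A\cap\{|\langle u,x-\mu\rangle|\le3\}$ has $F$-measure at least $(3/4-2/9)/2>1/4$. □

To *recenter on a subspace $W$* is to apply (a) to an orthonormal basis of $W$. The squared error on $W$ is then at most $(b+1)^2\dim W$.

The next lemma is the device of the referee of Martin and Zamar (1993).

**LEMMA 2.** *Let $T\in\mathscr T(k,m)$, $k\ge1$, start from the coordinatewise median. Suppose that $|T(F)-\mu|\le B$ whenever $F$ is regular at $\mu$ of some fixed order. Then for every $e<1$ there is $T^*\in\mathscr T(k,m+p)$ with $\mathrm{EFF}(T^*)\ge e$ and $B_{T^*}(\varepsilon)\le3B$.*

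PROOF. In the first step also compute the coordinatewise one-step Huber estimate $T^H$. Its Gaussian limit law is that of Huber's estimate [Bickel (1975)], so a large tuning constant gives efficiency at least $e$. Put $T^*=T^H$ if $|T^H-T|\le2B$, and $T^*=T$ otherwise. The bias is at most $3B$. Under $\gamma_\mu$, we have $T^*(F_n)=T^H(F_n)$ with probability tending to one. □

## 3. Efficiency constrained solution with a fixed number of steps.

Fix an integer $h\ge1$ and a number $\eta\in(0,1)$, and let $F$ be regular at $\mu$ of order $2^h$. We write $X\lesssim Y$ if $X\le C\eta^{-C}Y$, where $C$ depends only on $h$ and $\varepsilon$. These constants can be fixed in advance and used in the construction. All degrees in this section are at most $2^h$.

### 3.1. *Moment operators.*

Take a subspace $W$, a bounded acceptance region $A$ and a center $t$. Let $\nu$ be the image of $F|_A$ under $x\mapsto\Pi_W(x-t)$. Give the polynomials of degree at most $l$ on $W$ the inner product of $L^2(\gamma)$, and define the operator $M_l$ on them by

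$$\langle q,M_lq\rangle=\nu(q^2).$$

Its compression to the linear functions is $\Sigma=\int xx'\,d\nu$. Passing to a subspace of $W$, or to a subset of $A$, cannot increase the number of eigenvalues above a given level.

**LEMMA 3.** *Let $S\ge1$ and $|\Pi_W(\mu-t)|^2\lesssim S$. Suppose that, for $1\le l\le d$, the number of eigenvalues of $M_l$ above $S^l$ is $\lesssim S^l$. Then the moments of $\nu$ of degree at most $2d$ determine a set $A'$ with $P(A')\ge1-\eta$ such that, when $A$ is replaced by $A\cap A'$,*

$$\|M_l\|\lesssim S^l,\qquad l\le d.$$

PROOF. Let $\mathscr E_l$ be the span of the eigenvectors with eigenvalues above $S^l$. Let $\kappa_l$ be the sum of the squares of an orthonormal basis of $\mathscr E_l$, and put

$$Y=\{y\in W:\ \kappa_l(y)\le(2d/\eta)\dim\mathscr E_l\ \text{ for }1\le l\le d\}.$$

By (B2) and Markov's inequality, $\Pi_W(x-\mu)\in Y$ with $P$-probability at least $1-\eta$. Let $\rho\lesssim\sqrt S$ be the given bound on $|\Pi_W(\mu-t)|$. Define $A'$ by requiring that $\Pi_W(x-t)$ be within $\rho$ of $Y$. Then $P(A')\ge1-\eta$.

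Let $\nu'\le\nu$ be the new measure. We use induction on $l$, the case $l=0$ being trivial. If $q$ has unit norm and $q\perp\mathscr E_l$, then $\nu'(q^2)\le S^l$.

If $q\in\mathscr E_l$ has unit norm, then $q^2\le\kappa_l\lesssim S^l$ on $Y$. For $x$ within $\rho$ of $Y$, Taylor expansion about $x$ gives

$$q(x)^2\lesssim S^l+\sum_{i=1}^lS^i|\nabla^iq(x)|^2.$$

The induction hypothesis, applied to each entry of $\nabla^iq$, and (G3) give $\nu'(|\nabla^iq|^2)\lesssim S^{l-i}$. Hence $\nu'(q^2)\lesssim S^l$. A general $q$ is an orthogonal sum of two such polynomials. □

**LEMMA 4.** *Let $S\ge1$.*

(a) *If $\dim W\lesssim S^2$ and $|x|\lesssim S$ on the support of $\nu$, then $\operatorname{tr}M_l\lesssim S^{2l}$.*

(b) *Suppose that $\|M_l\|\lesssim S^l$ for $l\le2d$, where $d\ge1$. Let $W'$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues above $2$. Then $\dim W'\lesssim S^2$, and the moment operators on $W'$ satisfy $\operatorname{tr}M_l^2\lesssim S^{2l}$ for $l\le d$.*

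PROOF. In the orthonormal Hermite basis, the entries of $M_l$ are entries of the tensors $\nu(H_a\otimes H_b)$, $a,b\le l$, divided by numbers at least one. In case (a), (G2) gives $|H_a(x)|\lesssim S^a$, and the claim follows.

In case (b), the Cauchy–Schwarz inequality and (G1) give $|\nu(H_c)|\lesssim S^{c/2}$ for $c\le2d$. Since $\Sigma=\nu(1)I+\nu(H_2)$, we get $\dim W'\le|\nu(H_2)|^2\lesssim S^2$. The identity matrix of $W'$ therefore has $|I|\lesssim S$. By (G2), $|\nu(H_a\otimes H_b)|\lesssim S^{(a+b)/2}$ on $W'$. □

The ratio two-thirds comes from these lemmas. If $\operatorname{tr}M_l^2\lesssim S^{2l}$, then the number of eigenvalues above $S^{2l/3}$ is $\lesssim S^{2l/3}$. Lemma 3 can then be applied again with $S^{2/3}$ in place of $S$. What remains is to improve the center at the same rate without spending extra steps.

### 3.2. *The construction.*

For $s\ge1$ put $S_1=\sqrt s$ and $S_{j+1}=S_j^{2/3}$.

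**LEMMA 5.** *Suppose that we know a subspace $E$, a center $t_0$ and a bounded set $A_0$ with*

$$\dim E\le s,\qquad|\Pi_E(\mu-t_0)|^2\lesssim s,\qquad P(A_0)\ge3/4+4^h\eta.$$

*For $1\le j\le h$, $j$ steps produce a center $t_j$, a set $A_j\subset A_0$ with $P(A_0\setminus A_j)\le4^j\eta$, and an orthogonal decomposition of $E$ into at most $4^j$ pieces. With moments taken relative to $A_j$ and $t_j$, each piece $W$ is of one of three kinds:*

- finished: *$\|\Sigma\|\le2$;*
- small: *$\dim W\lesssim S_j$ and $|\Pi_W(\mu-t_j)|^2\lesssim S_j$;*
- active: *$\dim W\lesssim S_j^3$ and, for $1\le l\le2^{h-j}$ and $\theta\ge S_j^l$,*

$$\#\{\text{eigenvalues of }M_l\text{ above }\theta\}\lesssim S_j^{2l}/\theta.\tag{3.1}$$

*Each step uses at most $(p+1)^{2^h}+O(bp^{3/2})$ averages.*

PROOF. Step $j$ computes all moments of $F|_{A_j}$ of degree at most $2^h$, and may also recenter on some pieces.

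Suppose that a subspace has dimension and squared centering error $\lesssim S^2$. By (B2), some ball of radius $\lesssim S$ about the center contains the projected observation with $P$-probability at least $1-\eta$. If only these observations are accepted, Lemma 4(a) gives (3.1) at scale $S$. We call this *truncation*. The first step truncates $E$ at scale $S_1$.

Suppose that step $j<h$ is complete, and write $S=S_j$. Split each active piece into three parts $W_1,W_2,W_3$, according as the eigenvalues of $\Sigma$ lie in $[0,S]$, $(S,S^{4/3}]$ or $(S^{4/3},\infty)$. By Lemma 1(b) and (3.1),

$$|\Pi_{W_1}(\mu-t_j)|^2\lesssim S,\qquad|\Pi_{W_2}(\mu-t_j)|^2\lesssim S^{4/3}=S_{j+1}^2,$$

$$\dim W_2\lesssim S,\qquad\dim W_3\lesssim S^{2/3}=S_{j+1}.$$

Apply Lemma 3 on each $W_1$, with $d=2^{h-j}$. Truncate each $W_2$, and each small piece, at scale $S_{j+1}$. Let $A_{j+1}$ be the intersection of $A_j$ with all these acceptance regions. There are at most $2\cdot4^j$ of them, and all are known before step $j+1$.

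In step $j+1$, compute the new moments and recenter on each $W_3$. The center is unchanged on the other pieces. The finished pieces stay finished, the pieces $W_3$ become small, and the truncated pieces become active.

Finally, Lemma 4(b) splits each $W_1$ into a finished piece and a piece of dimension $\lesssim S^2=S_{j+1}^3$. On the latter, for $l\le2^{h-j-1}$ and $\theta\ge S_{j+1}^l$, the number of eigenvalues above $\theta$ is

$$\lesssim S_{j+1}^{3l}/\theta^2\le S_{j+1}^{2l}/\theta.$$

So this piece is active. □

**THEOREM 1.** *For every $k\ge1$ there is $C=C(k,\varepsilon)$ with the following property. For $p\ge2$, $m\ge p^C$ and $e<1$, some translation equivariant $T\in\mathscr T(k,m)$ has*

$$\mathrm{EFF}(T)\ge e\qquad\text{and}\qquad B_T(\varepsilon)\le Cp^{\alpha_k}.$$

PROOF. By Lemma 2, it is enough to bound the error at regular $F$. For $k=1$ use $T_0$.

For $k\ge2$, apply Lemma 5 with $h=k-1$, $E=\mathbb R^p$, $s=p$, $t_0=T_0$ and $\eta=4^{-h}/8$, taking for $A_0$ a large ball about $T_0$. Then $S_h=p^{2\alpha_k}$. In step $k$, recenter on the part of each active piece where the eigenvalues of $\Sigma$ exceed $S_h$. By (3.1) this part has dimension $\lesssim S_h$. By Lemma 1, the squared error is now $\lesssim S_h$ on every piece, and there are at most $4^h$ pieces. □

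## 4. A matching bound for all $k$-step estimates.

Let $m\ge p\ge2$ and $k\ge1$, and put

$$L=\lceil C_0k\varepsilon^{-1}\log(km)\rceil,\tag{4.1}$$

where $C_0$ is a sufficiently large absolute constant. In particular $L$ is large, $L\ge4k/\varepsilon$ and $p\le2^{L-2}$. All sample spaces below have dimension at most $p$. A quantity is *negligible* if it is $O(2^{-L})$, with an absolute constant. For a signed measure, $\|\cdot\|$ is the total variation norm, and a subscript minus denotes the negative part.

We build the contamination from $k$ nested random embeddings, in such a way that each step can uncover only one of them.

### 4.1. *Nested contaminations.*

A *$j$-scheme* with variance $\sigma^2\le1$ consists of independent random elements $U_1,\dots,U_j$ and the following functions of them: a vector $\mu$, and signed measures $F^+,F^-,G_1,\dots,G_j$ of total mass one. The measure $G_i$ depends only on $U_i,\dots,U_j$, and three conditions hold.

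(C1) For every $i$, every fixed value of $U_{i+1},\dots,U_j$ and every $f$ with $|f|\le1$,

$$E_{U_1,\dots,U_i}|F^\pm(f)-G_i(f)|\le j2^{-L/2}.$$

(C2) $E\big\|\big(F^\pm-(1-1/L)^{2j}N(\pm\mu,\sigma^2I)\big)_-\big\|\le j2^{-L/2}$.

(C3) $G_j$ is a distribution symmetric about the origin, and $EG_j=\gamma$.

For polynomials $q$ of degree at most $L$, repeated use of Markov's derivative inequality gives $|q^{(l)}(0)|\le L^{2l}\max_{[-1,1]}|q|$. By the Hahn–Banach theorem there are signed measures $\beta_1,\dots,\beta_L$ on $[-1,1]$ with

$$\int t^i\,d\beta_l=1_{\{i=l\}}\quad(0\le i\le L),\qquad\|\beta_l\|\le L^{2l}.\tag{4.2}$$

**LEMMA 6.** *In every dimension there is a 1-scheme with $U_1\sim\gamma$, $\mu=\theta U_1$ and $\sigma^2=1-\theta^2$, where $\theta=L^{-4}$.*

PROOF. Put $Q_t=N(tU_1,(1-t^2)I)$. By (G1), $Q_t(f)=\sum_lt^l\langle f_l,H_l(U_1)\rangle$.

Let $\Delta^\pm$ be the image of $\sum_{l=1}^L(\pm2\theta)^l\beta_l$ under $t\mapsto t/2$. It has total mass zero, and its $i$th moment is $(\pm\theta)^i$ for $1\le i\le L$. By (4.2), both $|\Delta^\pm|$ are dominated by one symmetric measure $\pi$ on $[-\frac12,\frac12]$ of mass $1/L$. Set

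$$F^\pm=(1-\tfrac1L)\Big(Q_{\pm\theta}-\int Q_t\,d\Delta^\pm\Big)+\int Q_t\,d\pi,\qquad G_1=(1-\tfrac1L)\gamma+\int Q_t\,d\pi.$$

Conditions (C2) and (C3) are immediate. In $F^\pm(f)-G_1(f)$, the terms of degree at most $L$ cancel, and each later term has a coefficient of size at most $2^{-L}$. Orthogonality gives (C1). □

### 4.2. *A random embedding.*

Identify the current sample space with the $g$-tuples $y=(y_1,\dots,y_g)$ of $n\times r$ matrices, and put $\|y\|=\max_a\|y_a\|$. The new sample space consists of $g$-tuples of $N\times r$ matrices, where

$$N\ge L^6\max(n,r).\tag{4.3}$$

Matrix operations on tuples are performed blockwise.

Let $U$ be a $g$-tuple of independent $N\times n$ standard normal matrices, and define the linear map $Ay=Uy/(4\sqrt N)$. Let $\Omega$ be the event that

$$|y|/8\le|Ay|\le|y|/2\quad\text{for all }y.\tag{4.4}$$

By (G4), $\Omega$ fails with probability at most $2pe^{-N/32}$.

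Next define a Markov kernel $K$ on the new space. Given $X$, draw independent Haar orthogonal $r\times r$ matrices $V=(V_1,\dots,V_g)$. Write $XV=OD$, where $O$ has orthonormal columns and $D$ is upper triangular with positive diagonal. Under $\gamma$ the factors $O$ and $D$ are independent, and the nonzero entries of $D$ are independent normal or chi variables. The kernel draws a fresh $\tilde D$ from this null distribution and returns $O\tilde DV'$.

Let $\zeta_0\sim N(0,(1-\sigma^2)I)$ on the old space. Put $\zeta=\zeta_0$ if $\|\zeta_0\|\le\sqrt n+\sqrt r+L$, and $\zeta=0$ otherwise. The second case has negligible probability. Define

$$P_y=E_\zeta\,K\gamma_{A(y+\zeta)}.$$

**LEMMA 7.** (a) *$E_UP_y=\gamma$. If $V$ is a tuple of orthogonal matrices, then $P_{yV}$ is the image of $P_y$ under $X\mapsto XV$.*

(b) *Let $|f|\le1$, and let $\sum_l\langle c_l,y^{\otimes l}\rangle$ be the Taylor series of $y\mapsto P_y(f)$. With $\rho=\sqrt N/L$,*

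$$E_U\Big|P_y(f)-\sum_{l\le L}\langle c_l,y^{\otimes l}\rangle\Big|\le3(2\|y\|/\rho)^L.\tag{4.5}$$

(c) *If $|M|(\|M\|+\sqrt r)\le\sqrt N/L^4$, then $\|(K\gamma_M-(1-1/L)\gamma_M)_-\|$ is negligible.*

PROOF. (a) Fix $\zeta$ and average over $U$. The blocks of the input to $K$ are then independent, and each has independent, identically distributed centered normal rows. Hence $O$ has its null distribution, and the output has law $\gamma$. The second claim follows from the orthogonal invariance of $\zeta$ and of Haar measure.

(b) We show that

$$\|\langle c_l,y^{\otimes l}\rangle\|_{L^2(U)}\le(\|y\|/\rho)^l.\tag{4.6}$$

By Minkowski's inequality we may fix $\zeta$ and $V$. We absorb $V$ into $y$ and $\zeta$, which preserves their norms. It then suffices to treat $\gamma_{A(y+\zeta)}(f)$, where $f$ is unchanged by right multiplication by upper triangular matrices with positive diagonal.

For complex $w$ with $|w|\,\|y\|<\rho$, put $Y=(\zeta+wy)/(4\sqrt N)$. Since $\|\zeta\|\le\rho/3$, we have $\|Y\|\le1/(3L)$.

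Let $\triangle$ keep the strict upper triangle of a matrix and half of its diagonal. Dyadic subdivision of the triangle shows that $\triangle$ has norm at most $\log_2r+2\le L$. Consequently

$$B\mapsto\triangle(Y'Y-B'B)$$

is a contraction of the ball $\|B\|\le1/(4L)$ into itself. Here the prime denotes transposition without conjugation. The fixed point $B$ is upper triangular, is holomorphic in $w$, and satisfies $(I+B)'(I+B)=I+Y'Y$. Put $W=Y(I+B)^{-1}$, so that $\|W\|\le1/2$.

Now let $w$ be real, and let $Z\sim\gamma$ be independent of $U$. Then $\tilde X=(UY+Z)(I+B)^{-1}$ is standard normal, and $E(\tilde X\mid U)=UW$. The invariance of $f$ and (G1) give

$$\gamma_{UY}(f)=E(f(\tilde X)\mid U)=\sum_l\langle f_l,\mathcal W^{\otimes l}H_l(U)\rangle,\qquad\mathcal W:U\mapsto UW.$$

On the whole complex disc, the right side is a holomorphic function of $w$ with values in $L^2(U)$, and its norm is at most one. The left side is entire in $w$ for each $U$. Their Taylor coefficients agree almost surely, as one sees by taking real difference quotients. Cauchy's estimate gives (4.6).

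If $\|y\|\le\rho/2$, sum (4.6) over $l>L$. Otherwise use $|P_y(f)|\le1$ and sum (4.6) over $l\le L$. In either case (4.5) follows.

(c) Again we may fix $V$ and absorb it into $M$. Put $v=O'M$, and let $\bar D$ be the null mean of $D$. Relative to $\gamma$, the density of $\gamma_M$ is $\exp(\langle v,D\rangle-|M|^2/2)$. By Jensen's inequality, the density after resampling is at least $\exp(\langle v,\bar D\rangle-|M|^2/2)$. It is therefore enough to show that

$$\gamma_M\{\langle v,D-\bar D\rangle>1/L\}$$

is negligible.

With $X=M+Z$ we have $v=(D')^{-1}(M'M+Z'M)$. By (G4), outside an event of negligible probability, $\|D^{-1}\|\le2/\sqrt N$ and $|Z'M|\le|M|(\sqrt r+L)$. In that case

$$|v|\le2|M|(\|M\|+\sqrt r+L)/\sqrt N\le1/(2L^2).$$

Given $O$, the law of $D$ under $\gamma_M$ is its null law tilted by $\exp\langle v,D-\bar D\rangle$. The normalizing constant is at least one. When $|v|\le1/(2L^2)$, exponential Markov and (G4) bound the conditional probability by

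$$\exp\{-L+(1+L^2)^2|v|^2/2\}\le\exp(-L+1/2).\qquad\square$$

### 4.3. *Adding a level.*

A *template* for $G_j$ consists of random vectors $y_l$ and random polynomials $q_l$, $1\le l\le L$, independent of the $U_i$, such that

$$E'\big[G_j(q_l)\,y_l^{\otimes l}\big]=G_j(H_l),\qquad E'\gamma(|q_l|^L)\le1.\tag{4.7}$$

Here $E'$ averages over the template only. The template has *radius* $R$ if $E'\|y_l\|^{2L}\le R^{2L}$ for all $l$.

**LEMMA 8.** *Suppose that a $j$-scheme has a template of radius $R$. Assume (4.3), that $\sqrt N\ge L^6R$, and that, except with negligible probability,*

$$|\mu|(\|\mu\|+\sqrt r)\le\sqrt N/L^4.\tag{4.8}$$

*Then the new space carries a $(j+1)$-scheme with $U_{j+1}=U$, vector $A\mu$ and variance one. If the laws of the $y_l$ are invariant under $y\mapsto yV$ for an orthogonal tuple $V$, then the new $G_{j+1}$ is invariant under $X\mapsto XV$.*

PROOF. Let $P'$ be the law of the template. For each $l$, take the image of the signed measure $L^{-4l}G_j(q_l)\,dP'\,d\beta_l(t)$ under the map with value $L^4ty_l$. Let $\Delta$ be the sum of these images. By (4.2) and (4.7),

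$$\Delta(1)=0,\qquad\int y^{\otimes l}d\Delta=G_j(H_l)\quad(1\le l\le L).\tag{4.9}$$

Form the corresponding sum with $4L^{-4l}dP'\,d|\beta_l|$, and add its reflection in the origin. The resulting mass is at most $16/L^2$. Add an atom at zero to obtain a nonrandom symmetric measure $\pi$ of mass $1/L$.

By (C3), (4.7) and Jensen's inequality, $EE'|G_j(q_l)|^L\le1$. It follows that $E\|\Delta\|\le1$ and that $E\|(\pi-(1-1/L)\Delta)_-\|$ is negligible.

On $\Omega$ define the Markov kernel

$$\Lambda(y,\cdot)=E_\zeta\,K\,N(A(y+\zeta),\,I-AA').$$

Off $\Omega$ put $\Lambda(y,\cdot)=\gamma$. Transform each $Q\in\{F^+,F^-,G_1,\dots,G_j\}$ into

$$\tilde Q=(1-\tfrac1L)\Big(\Lambda Q-\int P_y\,d\Delta\Big)+\int P_y\,d\pi,$$

and put

$$\tilde G_{j+1}=(1-\tfrac1L)P_0+\int P_y\,d\pi.$$

Since $\Delta$ depends only on $U_j$, these measures depend on the permitted variables. Lemma 7(a) gives (C3) and the invariance.

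On $\Omega$, the measure $\Lambda N(\pm\mu,\sigma^2I)$ differs negligibly from $K\gamma_{\pm A\mu}$. Thus (C2) follows from the old (C2), Lemma 7(c) and the bound on the negative part above.

For $i\le j$ we have $\tilde F^\pm-\tilde G_i=(1-1/L)\Lambda(F^\pm-G_i)$, so (C1) is inherited.

It remains to check (C1) for $i=j+1$. Put $\phi(y)=\Lambda(y,f)$, which is bounded by one. By the old (C1), it suffices to show that

$$E\Big|G_j(\phi)-P_0(f)-\int P_y(f)\,d\Delta\Big|\tag{4.10}$$

is negligible. The complement of $\Omega$ contributes a negligible amount, because it is independent of $\Delta$.

On $\Omega$ we have $\gamma_y(\phi)=P_y(f)$. Hence the Hermite expansion of $\phi$ is $\sum\langle c_l,H_l\rangle$, with $c_l$ as in Lemma 7. By (G1) and (4.4), the part of degree above $L$ has $L^2(\gamma)$-norm at most $2^{-L}$. Now $G_j$ is independent of $\phi$ and has mean $\gamma$. With negligible expected error, we may therefore replace $G_j(\phi)$ by

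$$\sum_{l\le L}\langle c_l,G_j(H_l)\rangle=P_0(f)+\int\sum_{l\le L}\langle c_l,y^{\otimes l}\rangle\,d\Delta,$$

where we used (4.9). By (4.5) and the Cauchy–Schwarz inequality, what remains of (4.10) is at most

$$3(2L^4R/\rho)^L\sum_{l\ge1}L^{-2l}\le2^{-L}.\qquad\square$$

### 4.4. *Two templates.*

The first template uses a symmetry of $G_j$ and has a similar symmetry itself. This is what allows the construction to be repeated. The second is used only at the last level.

**LEMMA 9.** (a) *Let the space be $\mathbb R^N\otimes\mathbb R^{r_1}\otimes\dots\otimes\mathbb R^{r_h}$, where $0\le h<k$ and each $r_i\ge L^2$. Put $r=\prod r_i$. Suppose that $G_j$ is always invariant under $O(r_1)\times\dots\times O(r_h)$. Then it has a template in which each $y_l$ is either zero or of the form*

$$y_l=\lambda(v_1+\dots+v_l),\qquad\lambda=L^{2k}N^{1/2}r^{-1/4}.\tag{4.11}$$

*Each $v_a$ is a tensor product of $h+1$ independent standard normal vectors. The law of $y_l$ is invariant under $O(N)\times O(r_1)\times\dots\times O(r_h)$.*

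(b) *Suppose that, for each $l\le L$, the entries of $G_j(H_l)$ vanish outside a fixed set of at most $s^l$ index tuples. Then $G_j$ has a template with $|y_l|\le L^2s$.*

PROOF. (a) The invariants of $O(u)$ in $(\mathbb R^u)^{\otimes l}$ are spanned by the tensors that place an identity matrix on each pair of a perfect matching of $\{1,\dots,l\}$ [Weyl (1939)]. Their Gram matrix has nonnegative entries, diagonal $u^{l/2}$, and row sums $u(u+2)\cdots(u+l-2)$. When $u\ge l^2$ these sums are at most $\frac32u^{l/2}$. The least eigenvalue is then at least $\frac12u^{l/2}$.

If $h\ge1$ and $l$ is odd, then $G_j(H_l)=0$, and we take $y_l=0$ and $q_l=0$. Otherwise let $\mathfrak m$ range over the $h$-tuples of matchings. Their number $M$ is at most $L^{lh}$. Let $I_{\mathfrak m}$ be the corresponding products of invariant tensors, and let $J_{\mathfrak m}$ be the dual basis of their span. Then $|J_{\mathfrak m}|^2\le2^hr^{-l/2}$. By invariance, after regrouping the factors,

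$$G_j(H_l)=\sum_{\mathfrak m}T_{\mathfrak m}\otimes I_{\mathfrak m},\qquad T_{\mathfrak m}\in(\mathbb R^N)^{\otimes l}.$$

Draw $\mathfrak m$ uniformly, and draw independent standard normal vectors $w_1,\dots,w_l\in\mathbb R^N$. For each pair $\{a,a'\}$ of the $i$th matching, draw one further standard normal vector $z_{ia}=z_{ia'}\in\mathbb R^{r_i}$. Put

$$v_a=w_a\otimes z_{1a}\otimes\dots\otimes z_{ha},\qquad q_l=\frac{M}{l!\,\lambda^l}\langle w_1\otimes\dots\otimes w_l\otimes J_{\mathfrak m},H_l\rangle.$$

Then $G_j(q_l)$ is linear in each $w_a$. In the expansion of $y_l^{\otimes l}$, only the products containing every $v_a$ once survive the expectation in (4.7). They give the symmetrization of $\sum T_{\mathfrak m}\otimes I_{\mathfrak m}$, which is $G_j(H_l)$.

Given $\mathfrak m$, $q_l$ is a polynomial of degree $2l$ in the normal variables $(w,x)$. By (G1) and (G3), its norm of order $L$ is at most

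$$L^lM\,2^{h/2}N^{l/2}r^{-l/4}\lambda^{-l}\le1.$$

The invariance of the law of $y_l$ is clear.

(b) Draw $(i_1,\dots,i_l)$ uniformly from the given set, of size $M\le s^l$, and draw independent signs $\xi_a$. If the set is empty, use the zero template. With $\lambda=Ls$ and coordinate vectors $e_i$, put

$$y_l=\lambda\sum_a\xi_ae_{i_a},\qquad q_l=\frac{M\,\xi_1\cdots\xi_l}{l!\,\lambda^l}(H_l)_{i_1\dots i_l}.$$

The same two computations give (4.7). □

**LEMMA 10.** *Put $\Gamma=L^{30k}$, and suppose that $p^{2\alpha_k}\ge8\Gamma^2L^6$. Then $\mathbb R^p$ carries a $k$-scheme for which $|\mu|\ge p^{\alpha_k}L^{-40k}$ except with negligible probability. Its variance is one if $k\ge2$.*

PROOF. For $k=1$ use Lemma 6. Let $k\ge2$, and let $N_1$ be the largest power of two not exceeding $p^{2\alpha_k}/(4\Gamma^2)$. Start with Lemma 6 in dimension $N_1\ge L^6$. By (G4) and (4.4), outside an event of negligible probability,

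$$8^{-k}L^{-4}\sqrt{N_1}\le|\mu|\le\sqrt{N_1}\tag{4.12}$$

at every level. The left inequality gives the required size of $\mu$.

Suppose that $k\ge3$. We apply Lemma 8 in three ways.

*Matrix levels.* Assume the setting of Lemma 9(a), with all factors of dimension a power of two and $N/r\ge N_1$. This holds initially, with $h=0$ and $N=N_1$.

Split each factor $\mathbb R^u$, $u\in\{N,r_1,\dots,r_h\}$, as $\mathbb R^{u'}\otimes\mathbb R^{u''}$. Here $u''$ is the largest power of two not exceeding $\sqrt u$ if that number is at least $L^2$, and $u''=1$ otherwise. Thus

$$u''\le\sqrt u\le u'\le2L^2\sqrt u.$$

Regard $y$ as a single matrix, with $n=\prod u'$ rows and $\tilde r=\prod u''\le\sqrt{Nr}$ columns.

Each $v_a$ in (4.11) is now a Kronecker product of independent standard normal matrices. By (G4), the operator norm of the factor belonging to $u$ has norm of order $2L$ at most $L^2u^{1/4}$. Hence the template has radius

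$$R=\lambda L^{2k+1}(Nr)^{1/4}=L^{4k+1}N^{3/4}.\tag{4.13}$$

Note that $r$ has canceled. Choose the new number of rows to be a power of two $\tilde N\in[\Gamma N^{3/2},2\Gamma N^{3/2})$. Then $\sqrt{\tilde N}\ge L^6R$, condition (4.3) holds, and

$$\tilde N/\tilde r\ge\Gamma N/\sqrt r\ge\Gamma N_1.$$

To check (4.8), note first that $|\mu|\sqrt{\tilde r}\le\sqrt{\tilde N/\Gamma}$. At the first matrix level, $\mu$ is $L^{-4}$ times a standard normal matrix. Hence $\|\mu\|\le N_1^{1/4}$ except with negligible probability, and $|\mu|\,\|\mu\|\le\sqrt{\tilde N/\Gamma}$. At later levels $\tilde N\ge\Gamma N_1^{9/4}$, so the same bound follows from (4.12).

Lemma 8 therefore applies. Its last assertion shows that the new scheme is again in the setting of Lemma 9(a), with factors $\tilde N$ and those $u''$ that exceed one. We add $k-3$ such levels. Since $4\Gamma^2\tilde N\le(4\Gamma^2N)^{3/2}$, the final $N$ satisfies

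$$(4\Gamma^2N)^3\le(4\Gamma^2N_1)^{3(3/2)^{k-3}}=(4\Gamma^2N_1)^{1/(2\alpha_k)}\le p.\tag{4.14}$$

*A coordinatewise level.* Use (4.11) once more, but regard $y$ as $Nr$ blocks of size $1\times1$. Then $\|y\|$ is the largest absolute coordinate. Each coordinate of $v_a$ is a product of at most $k$ independent standard normal variables, and there are at most $2^L$ coordinates. So the template has radius $\lambda L^{k+1}$.

Take $N'=\lceil\Gamma N/\sqrt r\rceil\ge\Gamma N_1$ rows in each block. Given the earlier levels and (4.12) for them, each coordinate of $\mu$ is centered normal with variance at most one. Thus $\|\mu\|\le L$ except with negligible probability. All conditions of Lemma 8 now follow.

The new space is $\mathbb R^{N'}\otimes\mathbb R^N\otimes\mathbb R^{r_1}\otimes\dots\otimes\mathbb R^{r_h}$. The measure $G_{k-1}$ is invariant under a sign change of any coordinate in any factor but the first. An entry of $G_{k-1}(H_l)$ therefore vanishes unless, in each of these factors, every index value occurs an even number of times. There are at most $s^l$ such entries, where

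$$s=L^kN'\sqrt{Nr}\le2L^k\Gamma N^{3/2}.$$

*The last level.* Regard $y$ as a single column, of length $N'Nr\le2\Gamma N^3$, and use Lemma 9(b). By (4.12) and (4.14), Lemma 8 applies with $p$ rows. We have obtained a $k$-scheme in $\mathbb R^p$.

For $k=2$, go directly to the last level, with $s=N_1$ and $p\ge(4\Gamma^2N_1)^2$. □

### 4.5. *Exact averages.*

A scheme matches averages only approximately, whereas an estimate may use them to infinite precision. A few additional point masses remove the difference. The next theorem completes the proof of (1.4).

**THEOREM 2.** *Let $k\ge1$ and $m\ge p\ge2$, and define $L$ by (4.1). Every $T\in\mathscr T(k,m)$ satisfies*

$$B_T(\varepsilon)\ge p^{\alpha_k}L^{-40k}.$$

PROOF. If the hypothesis of Lemma 10 fails, the right side is at most $1/L\le B_{\rm MED}$, and there is nothing to prove. Otherwise take the scheme of that lemma. For $k=1$, rescale it to have variance one. This preserves (C1), (C2) and symmetry, which are all that we use.

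Let $\mathscr E_0$ be spanned by the constant $1$ and the coordinates of $\psi_0$. As the steps proceed, let $\mathscr E_j$ be spanned by $\mathscr E_{j-1}$ and the coordinates of $\psi_j$. All these spaces have dimension at most $M=(k+1)m+1$.

For each $j$, choose points $x_{ja}$ and a basis $f_{ja}$ of $\mathscr E_j$ such that

$$f_{ja}(x_{ja'})=1_{\{a=a'\}},\qquad\sup|f_{ja}|\le2.$$

To do so, take points at which the evaluation determinant is at least half its supremum in absolute value, and use Cramer's rule. This is the barycentric spanner of Awerbuch and Kleinberg (2008). The interpolation operator $I_jf=\sum_af(x_{ja})f_{ja}$ projects on $\mathscr E_j$ and has supremum norm at most $2M$.

*The reserved point masses.* Put $\sigma_j=\sum_a\delta_{x_{ja}}$ and $w_j=\varepsilon(4M)^{-1}(2M)^{-j}$. Let $\nu_0\ge w_0\sigma_0$ be a symmetric measure of mass $\varepsilon/2$, and define

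$$\nu_j(f)=\nu_{j-1}(f)+w_j\sigma_j(f-I_{j-1}f).$$

The subtracted measure has weights of size at most $2Mw_j=w_{j-1}$ at the points $x_{j-1,a}$. Hence $\nu_j\ge w_j\sigma_j$. Moreover, $\nu_j$ agrees with $\nu_{j-1}$ on $\mathscr E_{j-1}$.

*The values supplied to the estimate.* Define linear functionals $\ell_j$ on $\mathscr E_j$ by $\ell_0(1)=1$, $\ell_0(\psi_0)=0$ and

$$\ell_j(f)=\ell_{j-1}(I_{j-1}f)+\big[(1-\varepsilon/2)G_{k+1-j}+\nu_j\big](f-I_{j-1}f).\tag{4.15}$$

Each extends the preceding one. By symmetry, $\ell_0$ agrees with $(1-\varepsilon/2)G_k+\nu_0$ on $\mathscr E_0$. We run the estimate with $T_0=0$ and $a_j=\ell_j(\psi_j)$.

*The choice of the $U_i$.* We fix $U_k,U_{k-1},\dots,U_1$ in turn. Begin with the nonnegative random variable

$$Z=\sum_\pm\big\|(F^\pm-(1-\varepsilon/2)\gamma_{\pm\mu})_-\big\|+1_{\{|\mu|<p^{\alpha_k}L^{-40k}\}}.$$

Its expectation is at most $3k2^{-L/2}$. At step $j$, the space $\mathscr E_j$ is determined by the values already fixed. Add to $Z$ the quantity

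$$\sum_{\pm}\sum_a|(F^\pm-G_{k+1-j})(f_{ja})|.$$

By (C1), its conditional expectation is at most $4Mk2^{-L/2}$. Then fix $U_{k+1-j}$ so that the conditional expectation of $Z$ does not increase.

At the end $Z\le\xi:=M^42^{-L/2}<1$. In particular, $|\mu|\ge p^{\alpha_k}L^{-40k}$.

*The two distributions.* Add to $F^\pm$ the negative part appearing in $Z$. This gives measures $\bar F^\pm\ge(1-\varepsilon/2)\gamma_{\pm\mu}$. As a functional on $\mathscr E_j$, $\bar F^\pm-G_{k+1-j}$ has norm at most $2\xi$. Put

$$r_j^\pm=\ell_j-(1-\varepsilon/2)\bar F^\pm-\nu_j\quad\text{on }\mathscr E_j.$$

Then $\|r_0^\pm\|\le2\xi$, and (4.15) gives $\|r_j^\pm\|\le2M\|r_{j-1}^\pm\|+6M\xi$. Therefore

$$\|r_k^\pm\|\le2(5M)^k\xi\le w_k/2,$$

where the last inequality follows from (4.1). Define

$$F_*^\pm=(1-\varepsilon/2)\bar F^\pm+\nu_k+\sum_ar_k^\pm(f_{ka})\,\delta_{x_{ka}}.$$

The last two terms together are nonnegative, so $F_*^\pm\ge(1-\varepsilon)\gamma_{\pm\mu}$. Both measures agree with $\ell_k$ on $\mathscr E_k$. In particular they have mass one, so $F_*^\pm\in\mathscr F_{\pm\mu}$.

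By (A1), $T_0(F_*^\pm)=0$. By induction on $j$, both distributions produce the values $a_j$ used above. Thus $T(F_*^+)=T(F_*^-)$, and one of the two errors is at least $|\mu|$. □

## 5. Efficiency constrained solution with bounded bias.

Theorem 1 suggests that the bias becomes bounded when $\alpha_k\log p$ is of order one. However, the errors on the pieces in Lemma 5 add up, and their number grows with $k$. We avoid this by working at all scales in parallel. Eigenvalues are listed in decreasing order, and those of rank above $p$ are zero.

**LEMMA 11.** *Let $0\preceq\Sigma'\preceq\Sigma$. Let $V'\subset V$ be spanned by leading eigenvectors of $\Sigma$, with $\Sigma\preceq xI$ on $V^\perp$ and $\Sigma\preceq yI$ on $V'^\perp$, where $0<x\le y$. Suppose that the quadratic form of $\Sigma'$ is at most $c$ on the unit sphere of a subspace $G\subset V$ of codimension at most $i$. Then the eigenvalue $z$ of $\Sigma'$ of rank $\dim V'+i+1$ satisfies*

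$$z\le x+c\min\{1,(y-x)/x\}.$$

PROOF. For $u_1\in G$ and $u_2\in V^\perp$, the form of $\Sigma'$ at $u_1+u_2$ is at most

$$(\sqrt c\,|u_1|+\sqrt x\,|u_2|)^2\le(c+x)|u_1+u_2|^2.$$

Hence $z\le x+c$.

Now suppose that $z>x$. The span of the leading $\dim V'+i+1$ eigenvectors of $\Sigma'$ contains a unit vector $u$ orthogonal to $V'$ and to $V\ominus G$. Put $w=\Pi_Vu\in G$. Since $\Sigma'\succeq zuu'$, we have $z|w|^4\le c|w|^2$. Therefore

$$z\le u'\Sigma u\le x+(y-x)|w|^2\le x+c(y-x)/x.\qquad\square$$

**THEOREM 3.** *Put $k^*(p)=\log\log p/\log(3/2)$, and fix $0<\delta<1$.*

(a) *There is $C=C(\delta,\varepsilon)$ such that, for all large $p$ and every $e<1$, some estimate with at most $(1+\delta)k^*(p)$ steps and at most $p^C$ averages per step has $\mathrm{EFF}(T)\ge e$ and $B_T(\varepsilon)\le C$.*

(b) *Fix $C'\ge1$. For all large $p$, every estimate with at most $(1-\delta)k^*(p)$ steps and at most $\exp\{(\log p)^{C'}\}$ averages per step has $B_T(\varepsilon)\ge\exp\{(\log p)^\delta/3\}$.*

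PROOF. For (b) we may assume $k\ge2$, so that $\alpha_k\log p\ge(\log p)^\delta/2$. Also $k\log L=O((\log\log p)^2)$. Now apply Theorem 2.

For (a), choose $h\ge4$ and $\tau>0$ with $(1+\tau)(h+2)/(h-2)<1+\delta$. Put

$$\beta=(2/3)^{h-2},\qquad J=\Big\lceil\frac{\log\log p}{\log(1/\beta)}\Big\rceil,\qquad n=J+\lceil\tau J\rceil,\qquad\eta=\frac1{4^{h+1}(nJ+1)}.$$

For a bounded region $A$, let $t_A$ be the mean of $F$ conditioned on $A$, and put

$$\Sigma(A)=\int_A(x-t_A)(x-t_A)'\,dF.$$

This matrix decreases when $A$ shrinks. It is dominated by the second moment matrix about any other center.

Given a subspace $V$, recenter on it and then apply Lemma 5 with $s=\dim V$. Put $c=2\cdot4^h$. On the sum of the finished pieces, the form of $\Sigma(A_h)$ is at most $c$, by the triangle and Cauchy–Schwarz inequalities. Since $S_h^3=s^\beta$, this sum has codimension at most $K(\dim V)^\beta$ in $V$. Here $K\ge1$ is bounded by a polynomial in $J$.

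Put $Q=2(n+1)K^2$ and $D_j=\lceil Qp^{\beta^j}\rceil$ for $0\le j\le J$. Since $\beta\le1/2$,

$$K((n+1)D_j)^\beta\le D_{j+1}.\tag{5.1}$$

Start from a ball about $T_0$ of $P$-probability at least $1-\eta$, and compute its scatter matrix $\Sigma_0$. Then perform phases $i=0,\dots,n-1$. In phase $i$, run the procedure just described in parallel for all $j<J$, taking for $V$ the span of the leading $\min\{p,(i+1)D_j\}$ eigenvectors of $\Sigma_i$. Intersect the resulting regions, and compute the new scatter matrix $\Sigma_{i+1}$. Each phase takes $h+2$ steps. By the choice of $\eta$, Lemma 5 applies throughout, and the final region $A$ has $P(A)\ge3/4$.

Put $a=2^{1+1/\tau}c$. Let $u_j(i)$ be the positive part of the amount by which the eigenvalue of $\Sigma_i$ of rank $(i+1)D_j+1$ exceeds $a$. Then $u_0(i)=0$. By (5.1) and Lemma 11, with $x=a+u_j(i)$ and $y=a+u_{j+1}(i)$,

$$u_{j+1}(i+1)\le u_j(i)+\min\{c,\ (c/a)u_{j+1}(i)\}.$$

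The first term in the minimum gives $u_j(j)\le cj\le c2^j$. Using the second, induction on $j$ and $s$ gives

$$u_j(j+s)\le c\,2^j(2c/a)^s=c\,2^{j-s/\tau}.$$

In particular $u_J(n)\le c$. Thus $\Sigma_n\preceq(a+c)I$ on the orthogonal complement of a known subspace $V_*$ of dimension at most $(n+1)D_J$. This dimension is polynomial in $\log\log p$.

On $V_*^\perp$, estimate $\mu$ by $t_A$. By Lemma 1(b), the error is at most $3+2\sqrt{a+c}$.

On $V_*$, use one more step to apply Lemma 1(a) to a $\frac12$-net of the unit sphere. The net can be taken of size at most $5^{\dim V_*}\le p$ for large $p$. Choose a point of $V_*$ whose projections are all within $b+1$ of the computed values. Such a point exists, since $\Pi_{V_*}\mu$ is one. Its error is at most $4(b+1)$.

The number of steps is $n(h+2)+2$, which is at most $(1+\delta)k^*(p)$ for large $p$. Lemma 2 completes the proof. □

## 6. Concluding remarks.

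In problem (1.3), the exponent of the minimax bias depends on the number of steps and not on the required efficiency. The gross-error sensitivity does not reveal this dependence. For a given tuning constant, all estimates produced by Lemma 2 coincide with the same one-step Huber estimate under sufficiently small contamination. Yet their maximum biases at a fixed $\varepsilon$ range from about $\sqrt p$ to a constant.

Theorem 2 remains valid when the scale or the covariance matrix is unknown, since (1.1) is then a submodel. Our upper bounds assume that the covariance is known. The lower bound concerns the class (A1)–(A3). It does not cover random subsampling, or estimates that solve further multivariate optimization problems exactly, such as Tukey's median.

We have not determined the logarithmic factor in (1.4), the sharp dependence on $\varepsilon$, or the best bias constant in Theorem 3(a). The estimates also use moments of high degree, so they establish what is attainable and are not proposed for routine use.

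## REFERENCES

AWERBUCH, B. and KLEINBERG, R. (2008). Online linear optimization and adaptive routing. *J. Comput. System Sci.* **74** 97–114.

BICKEL, P. J. (1975). One-step Huber estimates in the linear model. *J. Amer. Statist. Assoc.* **70** 428–434.

CHEN, M., GAO, C. and REN, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *Ann. Statist.* **46** 1932–1960.

DAGAN, Y. and FELDMAN, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *Proc. 52nd ACM Symposium on Theory of Computing.* arXiv:1911.04014.

DAVIDSON, K. R. and SZAREK, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **1** 317–366. North-Holland, Amsterdam.

DIAKONIKOLAS, I., KAMATH, G., KANE, D. M., LI, J., MOITRA, A. and STEWART, A. (2016). Robust estimators in high dimensions without the computational intractability. *Proc. 57th IEEE Symposium on Foundations of Computer Science* 655–664.

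DIAKONIKOLAS, I., KAMATH, G., KANE, D. M., LI, J., MOITRA, A. and STEWART, A. (2018). Robustly learning a Gaussian: Getting optimal error, efficiently. *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms.* arXiv:1704.03866.

DIAKONIKOLAS, I., KANE, D. M., PENSIA, A. and PITTAS, T. (2022). Streaming algorithms for high-dimensional robust statistics. *Proc. 39th International Conference on Machine Learning.* arXiv:2204.12399.

DIAKONIKOLAS, I., KANE, D. M. and STEWART, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. 58th IEEE Symposium on Foundations of Computer Science.* arXiv:1611.03473.

DIAKONIKOLAS, I., KANE, D. M. and STEWART, A. (2018). List-decodable robust mean estimation and learning mixtures of spherical Gaussians. *Proc. 50th ACM Symposium on Theory of Computing.* arXiv:1711.07211.

DONG, Y., HOPKINS, S. B. and LI, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *Advances in Neural Information Processing Systems* **32**.

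HE, X. and SIMPSON, D. G. (1993). Lower bounds for contamination bias: Globally minimax versus locally linear estimation. *Ann. Statist.* **21** 314–337.

HUBER, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* **35** 73–101.

JANSON, S. (1997). *Gaussian Hilbert Spaces.* Cambridge Univ. Press.

KEARNS, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* **45** 983–1006.

LAI, K. A., RAO, A. B. and VEMPALA, S. (2016). Agnostic estimation of mean and covariance. *Proc. 57th IEEE Symposium on Foundations of Computer Science* 665–674.

MARTIN, R. D. and ZAMAR, R. H. (1993). Efficiency-constrained bias-robust estimation of location. *Ann. Statist.* **21** 338–354.

ROUSSEEUW, P. J. and CROUX, C. (1994). The bias of $k$-step M-estimators. *Statist. Probab. Lett.* **20** 411–420.

WEYL, H. (1939). *The Classical Groups.* Princeton Univ. Press.
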